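# Submodular Function Minimization and Submodular Flow under Approximate Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

A set function on $n$ elements is $\varepsilon$-submodular if each submodular inequality fails by at most $\varepsilon$. This is the case when a submodular function is evaluated with a small additive error. We ask how much of the theory of submodular flows survives this error, and find that existence and computation have different answers.

We prove three things. First, if Frank's cut condition holds for an $\varepsilon$-submodular function, then some flow violates the function's constraints by only $O(\varepsilon\log n)$, and this order is best possible. Second, given $\varepsilon$, a randomized polynomial-time algorithm finds a flow with violation $O(\varepsilon n^{2/3}\log^{3/2}n)$ under the same condition. It also minimizes any $\varepsilon$-submodular function to within this error, where the previous bound was $O(\varepsilon n)$. Finally, the exponent $2/3$ is optimal for both tasks. With polynomially many evaluations, error $\Omega(\varepsilon(n/\log n)^{2/3})$ is unavoidable, even for a function within $\varepsilon/4$ of a submodular one.

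## 1. Introduction

A function $f$ on the subsets of an $n$-element set $V$ is *$\varepsilon$-submodular* if, for all $X,Y\subseteq V$,

$$f(X)+f(Y)\ \ge\ f(X\cup Y)+f(X\cap Y)-\varepsilon .$$

The case $\varepsilon=0$ is ordinary submodularity. Any function within $\varepsilon/4$ of a submodular function is $\varepsilon$-submodular. Estimated entropies and rounded function values are examples.

The submodular flow problem of Edmonds and Giles [7] asks for a flow whose net outflow from every set $X$ is at most $f(X)$. Frank [11] showed that such a flow exists exactly when a cut condition holds. Fleischer and Iwata [10] showed how to compute one directly from evaluations of $f$, in the same time as their algorithm for submodular function minimization (SFM). Cutting plane methods have since reduced the number of evaluations for both problems [16, 9].

All of this assumes exact submodularity. Suppose instead that $f$ is $\varepsilon$-submodular and the cut condition holds. By how much must a flow violate the constraints? By how much must it violate them if it has to be found in polynomial time? We know of no earlier treatment of either question for flows.

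Two bounds follow from known ideas. The scaling algorithm of [10] relaxes $f$ by adding a multiple of $|X|\,|V\setminus X|$. The multiple $\varepsilon/2$ restores submodularity, at the price of an error $\varepsilon n^2/8$. Chierichetti, Dasgupta and Kumar [6] give an approximation of this order. Alternatively, one can keep the representation of a base as a convex combination of greedy vectors. Each greedy vector violates a constraint by at most $\varepsilon n$, and this leads to error $O(\varepsilon n)$.

For SFM with an inexact oracle, $O(\varepsilon n)$ is the best bound we know of. It is given by El Halabi and Jegelka [8], and it also follows from the algorithm of Belloni, Liang, Narayanan and Rakhlin [3] for approximately convex functions. For general convex functions, Risteski and Li [18] showed that the factor $n$ is essentially necessary. Hiding a linear function in the noise, as in Singer and Vondrák [20], gives a lower bound of about $\varepsilon\sqrt n$ that applies to SFM as well.

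### Our Contributions

First, we show that Frank's theorem holds with additive error $\Theta(\varepsilon\log n)$. The upper bound comes from uncrossing along a sorting network. The lower bound contrasts with the theorem of Kalton and Roberts [14], by which an approximately *modular* function is within $O(\varepsilon)$ of a modular one for every $n$.

Next, we give a randomized algorithm with error $O(\varepsilon n^{2/3}\log^{3/2}n)$. It applies to SFM, to feasible flows, and to flows with a budget on their cost. It needs to know $\varepsilon$. Its running time is polynomial in the size of the graph and in $\log(2+M/\varepsilon)$, where $M$ bounds the function values and capacities. The algorithm cuts the ground set along $n^{1/3}$ level sets of a price vector, as in the function $f_p$ of [10]. On each piece it replaces the greedy algorithm by a sampling procedure. It is not combinatorial, and we have not tried to optimize the degree of the polynomial.

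Finally, we show that every algorithm making polynomially many evaluations has error $\Omega(\varepsilon(n/\log n)^{2/3})$, both for SFM and for flows. Thus the best error attainable in polynomial time is $\varepsilon n^{2/3}$ up to logarithmic factors, although flows with error $O(\varepsilon\log n)$ exist. Both of our lower bounds for flows hold when the network is a directed path.

## 2. Preliminaries

Throughout, $n\ge2$, $\varepsilon>0$, and $f$ is $\varepsilon$-submodular with $f(\emptyset)=0$. For $x\in\mathbf R^V$ we write $x(X)=\sum_{v\in X}x(v)$. The indicator vector of $X$ is $\chi_X$, and $\|\cdot\|$ is the Euclidean norm.

A linear ordering $L=(v_1,\dots,v_n)$ has *prefixes* $S_k=\{v_1,\dots,v_k\}$. Its *greedy vector* $y$ is given by $y(v_k)=f(S_k)-f(S_{k-1})$. The *Lovász extension* is $\hat f(p)=\langle y,p\rangle$, where $y$ is the greedy vector of an ordering along which $p$ is nonincreasing. For any set function, $\hat f$ is continuous, piecewise linear and positively homogeneous, and $\hat f(p+t\chi_V)=\hat f(p)+tf(V)$. For $p\in[0,1]^V$, the value $\hat f(p)$ is the average of $f$ over the *level sets* $\{v\mid p(v)>\theta\}$, with $\theta$ uniform in $[0,1]$.

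**Lemma 2.1:** *Let $y$ be the greedy vector of $L$. Let $r(X)$ be the number of indices $k$ with $v_k\notin X$ and $v_{k+1}\in X$. Then $y(X)\le f(X)+\varepsilon\, r(X)$.*

*Proof.* Split $X$ into maximal runs of consecutive elements, and let $X_j$ be the union of the first $j$ runs. If the $j$th run is $S_b\setminus S_a$, the inequality for the pair $X_j,S_a$ gives

$$f(X_j)-f(X_{j-1})\ge y(S_b\setminus S_a)-\varepsilon .$$

No error is needed when $a=0$. Now sum over $j$. ■

The gradients of the linear pieces of $\hat f$ are greedy vectors. Hence, for $t\ge0$,

$$\hat f(p+t\chi_X)\le \hat f(p)+t\,(f(X)+n\varepsilon). \tag{2.1}$$

A *ring family* is a family of sets closed under union and intersection. The next lemma is the usual extension from a ring family [19], with the error carried along.

**Lemma 2.2:** *Let $\mathcal D$ be a ring family containing $\emptyset$ and $V$. Let $g$ be $\varepsilon$-submodular on $\mathcal D$ with $|g|\le\Gamma/2$. Let $\bar X$ be the smallest member of $\mathcal D$ containing $X$. Then $g'(X)=g(\bar X)+\Gamma|\bar X\setminus X|$ is an $\varepsilon$-submodular extension of $g$ to $2^V$.*

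*Proof.* The function $g(Z)+\Gamma|Z|$ is monotone and $\varepsilon$-submodular on $\mathcal D$. We have $\overline{X\cup Y}=\bar X\cup\bar Y$ and $\overline{X\cap Y}\subseteq\bar X\cap\bar Y$. Hence $g(\bar X)+\Gamma|\bar X|$ is $\varepsilon$-submodular in $X$, and it differs from $g'$ by a modular function. ■

Let $G=(V,E)$ be a directed graph with finite bounds $l\le u$ on its arcs. A *flow* is a vector $\varphi$ with $l\le\varphi\le u$. Its boundary is $\partial\varphi(X)=\varphi(\Delta^+X)-\varphi(\Delta^-X)$, where $\Delta^+X$ and $\Delta^-X$ are the sets of arcs leaving and entering $X$. Define

$$\mathrm{viol}(\varphi)=\max_{X\subseteq V}\{\partial\varphi(X)-f(X)\},\qquad \kappa(X)=l(\Delta^+X)-u(\Delta^-X)-f(X).$$

When $f(V)=0$, a *submodular flow* is a flow with violation zero. The *cut condition* says that $\kappa(X)\le0$ for all $X$. Frank's theorem [11] states that, for submodular $f$ with $f(V)=0$, the cut condition is equivalent to the existence of a submodular flow.

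To include costs, let $\mathcal F$ be either the set of all flows or the set of flows whose linear cost is within a given budget. We assume $\mathcal F\neq\emptyset$. For prices $p\in[0,1]^V$ put

$$\kappa_{\mathcal F}(p)=\min_{\varphi\in\mathcal F}\langle\partial\varphi,p\rangle-\hat f(p).$$

Averaging over level sets shows that

$$\kappa_{\mathcal F}(p)\le\mathrm{viol}(\varphi)\qquad\text{for all }\varphi\in\mathcal F. \tag{2.2}$$

If there is no budget, the minimum is attained by setting arc $(v,w)$ to its lower bound when $p(v)>p(w)$ and to its upper bound otherwise. In that case $\kappa_{\mathcal F}(p)$ is the average of $\kappa$ over the level sets of $p$.

The *path network* of $L$ has the arcs $(v_k,v_{k+1})$, each with bounds $l=0$ and $u=\varepsilon$.

**Lemma 2.3:** *If $f$ vanishes on all prefixes of $L$, then the path network of $L$ satisfies the cut condition. Every flow in it has $\langle\partial\varphi,p\rangle\ge0$ for each $p$ that is nonincreasing along $L$.*

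*Proof.* The greedy vector of $L$ is zero and $u(\Delta^-X)=\varepsilon\,r(X)$. So the first claim is Lemma 2.1. The second follows from $\langle\partial\varphi,p\rangle=\sum_k\varphi(v_k,v_{k+1})\,(p(v_k)-p(v_{k+1}))$. ■

## 3. Existence of Nearly Feasible Flows

### 3.1. Uncrossing by a Sorting Network

Each uncrossing step may lose $\varepsilon$, so we must control how many steps an average set takes part in. We use the theorem of Ajtai, Komlós and Szemerédi [1]: there is a sorting network on $N$ wires with $O(N\log N)$ comparators.

**Lemma 3.1:** *There is an absolute constant $C_0$ such that, with $\beta=C_0\,\varepsilon\log n$, every random set $X$ with mean $p=\mathbf E\chi_X$ satisfies*

$$\hat f(p)\le\mathbf E f(X)+\beta .$$

*Proof.* Minimizing $\mathbf Ef(X)$ for a given mean is a linear program with $n+1$ equations. We may therefore assume that $X$ takes at most $n+1$ values. Put $N=n(n+1)$, and write the probability of each value $Y$ as $a_Y/N+b_Y$, with $a_Y$ an integer and $0\le b_Y<1/N$.

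List $a_Y$ copies of each $Y$, and pad the list to length $N$ with empty sets. Pass the list through the sorting network, letting a comparator replace two sets by their union and their intersection. This preserves the sum of the indicator vectors. Each comparator raises the sum of the values of $f$ by at most $\varepsilon$.

The network sorts the membership bits of every element, so its output is a chain. On a chain, $\hat f$ is additive. Hence $p'=\sum_Ya_Y\chi_Y/N$ satisfies

$$\hat f(p')\le\sum_Y a_Yf(Y)/N+O(\varepsilon\log N).$$

Now add the vectors $b_Y\chi_Y$ one at a time, using (2.1). The further error is at most $n\varepsilon\sum_Yb_Y\le\varepsilon$. ■

We fix $C_0$ so that $\beta\ge\varepsilon$. The same $\beta$ then serves for every ground set with at most $n$ elements.

**Theorem 3.2:** *Some $\varphi\in\mathcal F$ has $\mathrm{viol}(\varphi)\le\max_p\kappa_{\mathcal F}(p)+\beta$. In particular, if the cut condition holds, there is a flow with violation $O(\varepsilon\log n)$.*

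*Proof.* By the minimax theorem, there is a random set $X$, with some mean $p$, such that

$$\min_{\varphi\in\mathcal F}\mathrm{viol}(\varphi)=\min_{\varphi\in\mathcal F}\langle\partial\varphi,p\rangle-\mathbf Ef(X).$$

By Lemma 3.1 the right side is at most $\kappa_{\mathcal F}(p)+\beta$. With no budget, the cut condition gives $\kappa_{\mathcal F}\le0$. ■

### 3.2. The Logarithm Is Necessary

Our example uses the fact that entropy is nearly affine but unbounded. The use of entropy for this purpose goes back to Ribe [17].

**Theorem 3.3:** *For $n=N(N-1)$ with $N\ge2$, there are an $\varepsilon$-submodular $f$ with $f(\emptyset)=f(V)=0$ and a path network satisfying the cut condition in which every flow has violation at least $(\varepsilon/4)\log_2n$.*

*Proof.* By scaling, take $\varepsilon=2$. Arrange $V$ in $N$ rows of length $N-1$, indexed by $j\in\{0,\dots,N-1\}$. Let $\mathcal D$ consist of the sets that meet each row in an initial segment. Identify such a set with its vector $a$ of segment lengths. Let $P_a$ be the distribution of $(a_j+j)\bmod N$ for a uniformly random row $j$. Put

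$$g(a)=\mathrm{Ent}(P_a)-\log_2N,$$

where $\mathrm{Ent}$ is entropy in bits.

For $a,b\in\mathcal D$ we have $P_a+P_b=P_{a\cup b}+P_{a\cap b}$. For any two distributions,

$$0\le 2\,\mathrm{Ent}\big((P+Q)/2\big)-\mathrm{Ent}(P)-\mathrm{Ent}(Q)\le2 .$$

So $g$ is $2$-submodular on $\mathcal D$. It vanishes on constant vectors, which include $\emptyset$ and $V$. Extend $g$ to $2^V$ by Lemma 2.2.

Let $X$ be the random set with $a_j=(t-j)\bmod N$, where $t$ is uniform. Then $g(X)=-\log_2N$. Each $a_j$ is uniform on $\{0,\dots,N-1\}$, so the level sets of $p=\mathbf E\chi_X$ are the constant vectors. Hence $\hat g(p)=0$.

Order $V$ by nonincreasing $p$, let $y$ be the greedy vector of $g$ for this ordering, and put $f=g-y$. Then $f$ vanishes on all prefixes, and $\mathbf Ef(X)=\mathbf Eg(X)-\hat g(p)=-\log_2N$. By Lemma 2.3 the path network satisfies the cut condition, and each of its flows has

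$$\mathrm{viol}(\varphi)\ge\langle\partial\varphi,p\rangle-\mathbf Ef(X)\ge\log_2N\ge\tfrac12\log_2n .$$

This is the claimed bound for $\varepsilon=2$. ■

## 4. A Polynomial Time Algorithm

In this section we design a substitute for the greedy algorithm. Given prices $p$, it must return a vector $y$ with two properties. The vector must be nearly *valid*, in that $y(X)$ exceeds $f(X)$ by little for every $X$. It must also be nearly *tight*, in that $\langle y,p\rangle$ is nearly $\hat f(p)$.

On $m$ elements, the greedy vector is exactly tight, but its validity error can be of order $\varepsilon m$. We first obtain validity error about $\varepsilon\sqrt m$ in exchange for tightness error about $\varepsilon m$. We then balance the two errors by cutting along level sets.

Running times count evaluations of $f$ and arithmetic operations. Put

$$D=23+\sqrt{2\ln(164n)},\qquad \tau=\beta D=O(\varepsilon\log^{3/2}n).$$

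We use two known results.

* **Sampling** (Applegate and Kannan [2]). Let $\Psi$ be a $B$-Lipschitz function on a cube of side at most $B$ in $\mathbf R^m$. Suppose that $\Psi$ differs from a convex function by at most a fixed constant. Then one can sample within total variation distance $1/B$ of the density proportional to $e^{-\Psi}$, in time polynomial in $m$ and $B$.

* **Concentration** (see [15]). Let $z$ have density proportional to $\exp(-\psi(z)-\|z-q\|^2/2)$ on a convex set, where $\psi$ is convex. Then $\mathbf E\exp\langle h,z-\mathbf Ez\rangle\le\exp(\|h\|^2/2)$ for every vector $h$.

### 4.1. A Base from a Tilted Distribution

Let $g$ be $\varepsilon$-submodular on a set $U$ of size $m\le n$, with $g(\emptyset)=0$ and $|g|\le M'$. Let $q\in[0,1]^U$. On the cube $\Omega=q+[-D,D]^U$ define the probability density

$$\pi_y(z)\ \propto\ \exp\left(\frac{\langle y,z\rangle-\hat g(z)}{\tau}-\frac{\|z-q\|^2}{2}\right).$$

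Let $\bar z(y)$ be its mean. We will choose $y$ so that this mean is close to $q$. Prescribing the mean of an exponential family is the idea behind the entropic barrier [5].

We first record two consequences of Lemma 3.1. The minimum of $\mathbf Eg(X)$ over random sets with a given mean is a convex function of that mean. By the lemma, it lies between $\hat g-\beta$ and $\hat g$ on $[0,1]^U$. The cube $\Omega$ lies in $[-D,D+1]^U$. Translating and scaling, we obtain a convex function $\psi$ with

$$\psi\le\hat g\le\psi+3\tau\quad\text{on }\Omega. \tag{4.1}$$

Next let $z\in\Omega$, $X\subseteq U$ and $0<t\le1$. Apply the lemma to the mixture of a random level set of $(z+D\chi_U)/(2D+1)$ and the set $X$, in proportions $2D+1$ to $t$. This gives

$$\hat g(z+t\chi_X)\le\hat g(z)+t\,g(X)+3\tau . \tag{4.2}$$

Put $\eta=\tau/(m(4M'+62\tau))$, and note that $\eta\le1$.

**Lemma 4.1:** *If $\|\bar z(y)-q\|\le\eta$, then $y(X)\le g(X)+31\tau\sqrt m$ for all $X\subseteq U$, and $y(U)\ge g(U)-31\tau\sqrt m$.*

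*Proof.* Let $\pi'$ be defined like $\pi_y$, with $\psi$ in place of $\hat g$. By (4.1), $\pi_y\le e^3\pi'$. By concentration, $\pi'$ has variance at most one in every direction. So the means of $\pi_y$ and $\pi'$ are at distance at most $e^3$, and the mean of $\pi'$ is within $22$ of $q$. Therefore, for $\|h\|\le1$ and $t\ge0$,

$$\pi_y\{\,|\langle h,z-q\rangle|>22+t\,\}\le41e^{-t^2/2}.$$

Take $h=\chi_X/\sqrt m$. Let $A$ be the set of points $z$ with $\|z-q\|_\infty\le D-1$ and $|\langle h,z-q\rangle|\le26$. Apply the tail bound to each coordinate with $t=D-23$, and to $h$ with $t=4$. This gives $\pi_y(A)\ge1/2$.

Moreover $A+h\subseteq\Omega$. For $z\in A$, inequality (4.2) gives

$$\ln\frac{\pi_y(z+h)}{\pi_y(z)}\ \ge\ \frac{y(X)-g(X)}{\tau\sqrt m}-3-26-\frac12 .$$

Since $\pi_y(A+h)\le1$, the right side is at most $\ln2$. This proves the first claim.

For the second claim take $h=-\chi_U/\sqrt m$, and use $\hat g(z+h)=\hat g(z)-g(U)/\sqrt m$ in place of (4.2). ■

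The next estimate is a variant of the standard bound on the mean energy in simulated annealing [13].

**Lemma 4.2:** *If $\|\bar z(y)-q\|\le\eta$, then $\langle y,q\rangle\ge\hat g(q)-6\tau m$.*

*Proof.* The function $\Phi(z)=\hat g(z)-\langle y,z\rangle$ is positively homogeneous. Since $0\in\Omega$, we have $(1-s)\Omega\subseteq\Omega$ for $0\le s<1$. A change of variables gives, with expectations under $\pi_y$,

$$1\ \ge\ (1-s)^m\,\mathbf E\exp\big(s\Phi(z)/\tau+s\langle z-q,z\rangle-s^2\|z\|^2/2\big).$$

Equality holds at $s=0$. Differentiating there, we get

$$\mathbf E\Phi(z)/\tau+\mathbf E\langle z-q,z\rangle\le m .$$

Now $\langle z-q,z\rangle\ge-\|q\|^2/4\ge-m/4$, so $\mathbf E\Phi(z)\le5\tau m/4$. By (4.1) and Jensen's inequality, $\Phi(\bar z(y))\le5\tau m/4+3\tau$.

Lemma 4.1, applied to singletons and their complements, gives $\|y\|_\infty\le2M'+62\tau\sqrt m$. The entries of greedy vectors of $g$ have absolute value at most $2M'$. So $\Phi$ is $(\tau/\eta)$-Lipschitz, and $\Phi(q)\le\Phi(\bar z(y))+\tau\le6\tau m$. ■

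**Lemma 4.3:** *With probability $1-\zeta$, in time polynomial in $n$, $M'/\tau$ and $\log(1/\zeta)$, one can find a vector $y$ with*

$$y(U)=g(U),\qquad y(X)\le g(X)+62\tau\sqrt m\ \ \text{for all }X,\qquad\langle y,q\rangle\ge\hat g(q)-37\tau m .$$

*Proof.* Let $\gamma$ be the standard Gaussian distribution centered at $q$, conditioned on $\Omega$. Put

$$J(y)=\ln\mathbf E_\gamma\exp\big((\langle y,z-q\rangle-\hat g(z))/\tau\big).$$

The gradient of $J$ is $(\bar z(y)-q)/\tau$. Its Hessian is the covariance matrix of $\pi_y$ divided by $\tau^2$, and so has norm at most $mD^2/\tau^2$.

On $\Omega$ we have $|\hat g|\le M''=2M'm(D+1)$. Hence $J(0)\le M''/\tau$. Jensen's inequality and the symmetry of $\gamma$ give $J(y)\ge-M''/\tau$ for all $y$.

Start from $y=0$ and repeat the following step. By sampling from $\pi_y$, compute an estimate $d$ of $\bar z(y)-q$ with error at most $\eta/4$. If $\|d\|\le3\eta/4$, stop. Otherwise replace $y$ by $y-\tau d/(mD^2)$.

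When we do not stop, $\langle\bar z(y)-q,d\rangle\ge\frac23\|d\|^2$. So $J$ decreases by at least $\|d\|^2/(6mD^2)$, and the number of steps is polynomial. Each step moves $y$ by at most $\tau$. Thus $-\ln\pi_y$ always has a polynomial Lipschitz constant, and by (4.1) it is within $3$ of a convex function. The sampling theorem therefore applies. By Hoeffding's inequality, polynomially many samples make all the estimates accurate with probability $1-\zeta$.

At termination, Lemmas 4.1 and 4.2 apply. Finally, change one coordinate of $y$, by at most $31\tau\sqrt m$, to obtain $y(U)=g(U)$. ■

### 4.2. Removing Large Values

The time bound in Lemma 4.3 depends on $M'/\tau$. We remove this dependence by restricting $g$ to a ring family on which it is small. The scan that defines this family is a thresholded form of the procedure of Bixby, Cunningham and Topkis [4] for the partial order of an extreme base.

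**Lemma 4.4:** *Let $g$ be $\varepsilon$-submodular on $U$, with $|U|=m\le n$ and $g(\emptyset)=0$, and let $q\in[0,1]^U$. With probability $1-\zeta$, in time polynomial in $n$ and $\log(1/\zeta)$, one can find a vector $y$ with*

$$y(U)=g(U),\qquad y(X)\le g(X)+62\tau\sqrt m\ \ \text{for all }X,\qquad\langle y,q\rangle\ge\hat g(q)-200\tau m .$$

*Proof.* Order $U$ as $v_1,\dots,v_m$ by nonincreasing $q$, with prefixes $S_k$. Subtract the greedy vector of this ordering from $g$; it is added back to $y$ at the end. Then $g(S_k)=0$ for all $k$, and $\hat g(q)=0$. By Lemma 2.1, $g\ge-m\varepsilon$, and consequently

$$g(X\cup Y)\le g(X)+g(Y)+(m+1)\varepsilon . \tag{4.3}$$

*The ring family.* Put $\Lambda=600\tau m^2$. For each $k$, start with $Z=S_k$ and scan $j=k-1,\dots,1$. Delete $v_j$ from $Z$ whenever $g(Z\setminus\{v_j\})\le g(Z)+\Lambda$. The final set $Z_k$ contains $v_k$ and has $g(Z_k)\le m\Lambda$.

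Let $\mathcal D$ be the ring family of sets $X$ such that $v_k\in X$ implies $Z_k\subseteq X$. It contains all prefixes. Each of its members is a union of at most $m$ sets $Z_k$. So (4.3) gives $|g|\le2m^2\Lambda$ on $\mathcal D$.

We claim that

$$g(X)>\Lambda-2(m+1)\varepsilon\qquad\text{for }X\notin\mathcal D. \tag{4.4}$$

Choose $v_k\in X$ with $Z_k\not\subseteq X$, and let $v_j$ be the last element of $Z_k\setminus X$. Let $Z$ be the current set when the scan for $k$ reached $v_j$. Put $Y=X\cup S_{j-1}$. Then $Y\cap Z=Z\setminus\{v_j\}$. Since $v_j$ was not deleted,

$$g(Y)\ge g(Z\setminus\{v_j\})-g(Z)+g(Y\cup Z)-\varepsilon>\Lambda-(m+1)\varepsilon .$$

Applying (4.3) to $X$ and $S_{j-1}$ now gives (4.4).

*The vector.* Extend $g|_{\mathcal D}$ to $g'$ by Lemma 2.2, with $\Gamma=4m^2\Lambda$. Then $|g'|/\tau$ is bounded by a polynomial in $m$, and $g'$ can be evaluated in polynomial time. Define $q'(v_k)=(q(v_k)+1-k/m)/2$. Apply Lemma 4.3 to $g'$ and $q'$. Its output $y$ has $y(U)=0$ and satisfies the required upper bound on $\mathcal D$.

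Put $d_k=62\tau\sqrt m-y(S_k)\ge0$. Since $g'$ vanishes on prefixes, $\langle y,q'\rangle\ge-37\tau m$. Summation by parts gives

$$\sum_{k<m}\big(q'(v_k)-q'(v_{k+1})\big)\,d_k\le100\tau m .$$

Each gap of $q'$ is at least half the corresponding gap of $q$. Therefore $\langle y,q\rangle\ge-200\tau m$.

Each gap of $q'$ is also at least $1/(2m)$. Therefore $\sum_{k<m}d_k\le200\tau m^2$, and

$$\|y\|_1\le2\sum_{k<m}|y(S_k)|\le524\tau m^2 .$$

By (4.4), it follows that $y(X)\le g(X)$ for every $X\notin\mathcal D$. ■

### 4.3. Cutting along Level Sets

Rescaling the prices on a narrow band of levels shrinks the tightness error. Using more bands increases the total validity error. The following procedure balances the two.

**Level-Base**$(p)$

*Input:* Prices $p\in[0,1]^V$.

*Output:* A nearly valid and nearly tight vector $y\in\mathbf R^V$.

Put $K=\lceil n^{1/3}\rceil$. Let $H_i=\{v\mid p(v)>1-i/K\}$ for $0\le i<K$, and let $H_K=V$. On each nonempty band $U_i=H_i\setminus H_{i-1}$ define

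$$f_i(X)=f(H_{i-1}\cup X)-f(H_{i-1}),\qquad q_i(v)=Kp(v)-(K-i).$$

Then $f_i$ is $\varepsilon$-submodular and $q_i\in[0,1]^{U_i}$. Apply Lemma 4.4 to $f_i$ and $q_i$, obtaining $y_i$. Return the vector $y$ that agrees with $y_i$ on each $U_i$.

**Lemma 4.5:** *There is a number $\delta=\Theta(\tau n^{2/3})$ such that, with probability at least $1-K\zeta$, the output of* Level-Base *satisfies*

$$y(V)=f(V),\qquad y(X)\le f(X)+\delta\ \ \text{for all }X,\qquad\langle y,p\rangle\ge\hat f(p)-\delta .$$

*Proof.* The first equation follows by telescoping. The inequality for the pair $X\cap H_i,\ H_{i-1}$ gives

$$f_i(X\cap U_i)\le f(X\cap H_i)-f(X\cap H_{i-1})+\varepsilon .$$

Summing over $i$ and using the Cauchy–Schwarz inequality,

$$y(X)\le f(X)+K\varepsilon+62\tau\sum_i\sqrt{|U_i|}\le f(X)+K\varepsilon+62\tau\sqrt{Kn}.$$

The sets $H_i$ are prefixes of any ordering by nonincreasing $p$. Hence $\hat f(p)=\sum_i\hat f_i(p|_{U_i})$. Since $y_i(U_i)=f_i(U_i)$, adding a constant to the prices on $U_i$ does not change $\hat f_i-\langle y_i,\cdot\rangle$. Thus

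$$\hat f(p)-\langle y,p\rangle=\frac1K\sum_i\big(\hat f_i(q_i)-\langle y_i,q_i\rangle\big)\le\frac{200\tau n}{K}.$$

Both errors are $O(\tau n^{2/3})$. ■

### 4.4. Obtaining the Prices and the Flow

Let $M$ be a given bound on $|f|$, $|l|$ and $|u|$. We run the ellipsoid method [12] on the cube $[0,1]^V$. A center outside the cube is cut off by a facet of the cube.

At a center $p_k$ in the cube, compute $y_k=\text{Level-Base}(p_k)$. Also compute a flow $\varphi_k\in\mathcal F$ minimizing $\langle\partial\varphi,p_k\rangle$. With a budget, this is a continuous knapsack problem. Put $a_k=\partial\varphi_k-y_k$, and keep the halfspace $\langle a_k,p-p_k\rangle\ge0$. If $a_k=0$, stop.

By Lemma 4.5,

$$\langle a_k,p_k\rangle\le\kappa_{\mathcal F}(p_k)+\delta . \tag{4.5}$$

The same lemma gives $\|a_k\|_1\le B:=n(2M+\delta)+2|E|M$. We stop once the ellipsoid has volume less than $(\delta/B)^n$. This takes $O(n^2\log(nB/\delta))$ iterations.

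**Theorem 4.6:** *Given $\varepsilon$, $M$ and an evaluation oracle for an $\varepsilon$-submodular $f$, a randomized algorithm finds $p\in[0,1]^V$ and $\varphi\in\mathcal F$ such that, with probability at least $1-1/n$,*

$$\mathrm{viol}(\varphi)\le\kappa_{\mathcal F}(p)+O(\varepsilon n^{2/3}\log^{3/2}n).$$

*It runs in time polynomial in $n$, $|E|$ and $\log(2+M/\varepsilon)$.*

*Proof.* Choose $\zeta$ so that all calls to Level-Base succeed with probability $1-1/n$. Impose the time bound of a successful run on every call. Let $\kappa^*$ be the largest value $\kappa_{\mathcal F}(p_k)$, and output a price vector attaining it.

Suppose that some $p\in[0,1]^V$ had $\langle a_k,p\rangle\ge\kappa^*+2\delta$ for all $k$. By (4.5), no $a_k$ would be zero. Moreover, a subcube of side $\delta/B$ containing $p$ would survive every cut. This contradicts the volume bound.

By the minimax theorem, there are therefore convex coefficients $\lambda_k$ with

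$$\sum_k\lambda_ka_k(X)\le\kappa^*+2\delta\qquad\text{for all }X.$$

To find such coefficients, minimize the sum of the positive entries of $\sum_k\lambda_ka_k$. This is a linear program. Rounding its data to multiples of $\delta/n$ makes its size polynomial and costs a further $O(\delta)$.

Output $\varphi=\sum_k\lambda_k\varphi_k\in\mathcal F$. For every $X$,

$$\partial\varphi(X)-f(X)\le\sum_k\lambda_k\big(a_k(X)+\delta\big)\le\kappa^*+O(\delta).$$

■

**Corollary 4.7:** *With the input, time bound and success probability of Theorem 4.6, and with error $O(\varepsilon n^{2/3}\log^{3/2}n)$, one can do each of the following.*

⟨a⟩ *Find a set whose value is within the error of $\min f$.*

⟨b⟩ *Find either a set violating the cut condition or a flow whose violation is at most the error.*

⟨c⟩ *Given a budget that some submodular flow meets, find a flow within the budget whose violation is at most the error.*

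*Proof.* With no budget, some level set $X$ of $p$ has $\kappa(X)\ge\kappa_{\mathcal F}(p)$. This gives ⟨b⟩. If $G$ has no arcs, then $\kappa(X)=-f(X)$ and the only flow has violation $-\min f$, which gives ⟨a⟩. In ⟨c⟩, inequality (2.2) gives $\kappa_{\mathcal F}(p)\le0$. ■

## 5. A Lower Bound on the Error

We hide a random set $R$ in a sum of $n$ simple functions. Each summand is a minimum of three modular terms, like the hard functions of Svitkina and Fleischer [21]. The new feature is that the probability of belonging to $R$ decreases along an ordering. A set chosen without knowledge of $R$ can then gain only about $n^{1/3}$ elements of $R$ over a prefix of the same size. For a uniformly random $R$, the gain would be about $\sqrt n$.

### 5.1. The Construction

Let $V=\{1,\dots,n\}$ and $S_k=\{1,\dots,k\}$. Let $T$ be the number of evaluations allowed, where $n\le T\le\exp(n^{1/5})$. Put

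$$w=\big\lceil n^{1/3}(360\ln T)^{2/3}\big\rceil ,$$

so that $w^2=o(n)$. Place each $v$ in $R$ independently, with probability $\rho(v)=(2n-v)/(3n)$. Define

$$Z_k(X)=|(X\setminus S_k)\setminus R|+|(S_k\setminus X)\cap R|,$$

$$f_0(X)=\sum_{k=1}^n\min\{\,|X\setminus S_k|,\ |S_k\setminus X|\,\},$$

$$f_R(X)=\sum_{k=1}^n\min\{\,|X\setminus S_k|,\ |S_k\setminus X|,\ Z_k(X)-w\,\}.$$

The function $f_0$ is nonnegative and vanishes on all prefixes. Since $Z_k(R)=0$, we have $f_R(R)=-nw$.

**Lemma 5.1:** *The functions $f_0$ and $f_R$ are submodular.*

*Proof.* The $k$th summand of $f_R$ equals

$$|X\setminus S_k|+\min\{\,0,\ \ |S_k\cap R|-w-|X\cap R|,\ \ k-|X|\,\}.$$

The minimum has the form $\min_i(c_i-|X\cap A_i|)$ for the chain $A_0=\emptyset\subseteq A_1=R\subseteq A_2=V$. Suppose that it is attained at $i$ for $X$ and at $j\ge i$ for $Y$. Use the index $i$ for $X\cap Y$ and the index $j$ for $X\cup Y$. Submodularity then follows from

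$$|X\cap A_i|+|Y\cap A_j|\le|X\cap Y\cap A_i|+|(X\cup Y)\cap A_j| .$$

For $f_0$, omit the middle term. ■

Call $X$ *masked* if $f_0(X)-f_R(X)\le12w^2$. The left side is always nonnegative.

**Lemma 5.2:** *Every fixed set $X$ is masked with probability at least $1-T^{-4}$.*

*Proof.* Fix $k$. Put $P=|X\setminus S_k|$, $Q=|S_k\setminus X|$ and $N=P+Q$. Then $Z_k(X)$ is a sum of $N$ independent indicator variables, and

$$\mathbf EZ_k(X)=(1-\rho(k))P+\rho(k)Q+\sum_{v\in X\triangle S_k}\frac{|v-k|}{3n}.$$

We have $\rho(k)\in[1/3,2/3]$ and $P-Q=|X|-k$. The distances from $k$ of $N$ distinct integers sum to at least $(N^2-1)/4$. Hence

$$\mathbf EZ_k(X)\ge\min\{P,Q\}+\frac{\big||X|-k\big|}{3}+\frac{N^2-1}{12n}.$$

Consider the inequality$$Z_k(X)\ge\min\{P,Q\}+\frac{\big||X|-k\big|}{3}-w . \tag{5.1}$$

It holds if $N=0$. Otherwise it fails only if $Z_k(X)$ falls below its mean by at least $t=w/2+N^2/(12n)$. By Hoeffding's inequality, this has probability at most $\exp(-2t^2/N)$.

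Use the first term of $t$ when $N\le\sqrt{nw}$, and the second term otherwise. In both cases

$$\frac{2t^2}{N}\ge\frac{w^{3/2}}{72\sqrt n}\ge5\ln T .$$

So (5.1) holds for all $k$ with probability at least $1-nT^{-5}\ge1-T^{-4}$. When it does,

$$f_0(X)-f_R(X)\le\sum_{j\in\mathbf Z}\max\{0,\ 2w-|j|/3\}=12w^2 .$$

■

### 5.2. Consequences for Minimization and Flow

**Theorem 5.3:** *There is a constant $c>0$ with the following property. Let $n$ be large, let $\varepsilon>0$, and let $n\le T\le\exp(n^{1/5})$. Consider a randomized algorithm that makes at most $T$ evaluations. Then there is a function $f$, within $\varepsilon/4$ of a submodular function, with $f(\emptyset)=f(V)=0$ and $|f|\le n^2\varepsilon$, such that the following holds with probability $1-o(1)$.*

⟨a⟩ *If the algorithm is for minimization, the value of its output exceeds $\min f$ by at least $c\,\varepsilon(n/\log T)^{2/3}$.*

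⟨b⟩ *If the algorithm computes a flow in the path network of $(1,\dots,n)$, that flow has violation at least $c\,\varepsilon(n/\log T)^{2/3}$, although the network satisfies the cut condition for $f$.*

*Proof.* By scaling, take $\varepsilon=24w^2$. Let $f(X)=f_0(X)$ if $X$ is masked, and $f(X)=f_R(X)$ otherwise. Then $f$ is within $6w^2=\varepsilon/4$ of the submodular function $f_R+6w^2$. Also $|f|\le n^2\varepsilon$, and

$$f(R)\le-nw+12w^2 .$$

Fix the random choices of the algorithm, and run it on $f_0$. Its queries and its output do not depend on $R$. By Lemma 5.2, with probability $1-o(1)$ the following sets are all masked: the queried sets, the prefixes $S_0,\dots,S_n$, and the output set if there is one.

In that event the algorithm behaves identically on $f$. Moreover $f$ vanishes on all prefixes, so the cut condition holds by Lemma 2.3.

In case ⟨a⟩, the output $X$ has $f(X)=f_0(X)\ge0$. Its error is at least $nw-12w^2\ge nw/2$.

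In case ⟨b⟩, let $\varphi$ be the output on $f_0$. By Lemma 2.3, the random variable $\partial\varphi(R)$ has mean $\langle\partial\varphi,\rho\rangle\ge0$. Since $|\partial\varphi(v)|\le\varepsilon$, its variance is at most $n\varepsilon^2/4$. By Chebyshev's inequality, $\partial\varphi(R)\ge-nw/4$ with probability $1-O(w^2/n)=1-o(1)$. Then

$$\mathrm{viol}(\varphi)\ge\partial\varphi(R)-f(R)\ge nw/2 .$$

In both cases the error is at least $nw/2=\varepsilon n/(48w)=\Omega(\varepsilon(n/\log T)^{2/3})$. Averaging over the algorithm's random choices gives a fixed $R$, with all prefixes masked, for which this happens with probability $1-o(1)$. ■

Taking $T$ polynomial in $n$ shows that the error in Corollary 4.7⟨a⟩ and ⟨b⟩ is optimal up to a polylogarithmic factor. We have not determined the exact power of the logarithm.
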